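# Tight Bounds for Tracing the Homotopy Path of Quasi-monotone Complementarity Problems under a Relaxed Scaled Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Newton method that traces the homotopy solution path studied by Zhao and Li. Started at a large enough point, it finds an ε-solution of every strictly feasible complementarity problem with a continuously differentiable quasi-monotone mapping. Under a relaxed scaled Lipschitz condition with constant Λ, it solves $O(\Lambda^2nL)$ linear systems, where $L$ is the logarithm of the size of the data divided by ε. For fixed $\Lambda\ge4$, this order is optimal among methods that follow the path by line segments in a fixed neighborhood, however wide. On the same class, every algorithm needs $\Omega(n)$ evaluations at an accuracy of order $1/n$, even with randomization and all derivatives. Thus the $\sqrt n$ bound of monotone interior-point theory does not extend to this class. The upper bound also holds, with $\nu$ in place of $n$, for variational inequalities on a compact convex set with a $\nu$-self-concordant barrier and known analytic center.

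**Keywords:** Complementarity problems, quasi-monotone mappings, homotopy methods, interior-point methods, iteration complexity, lower bounds.

## 1. Introduction

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $X=\mathrm{diag}(x)$. Inequalities between vectors are componentwise, and $\Delta_R=\{x\ge0:e^Tx\le nR\}$. Constants in $O(\cdot)$ are absolute, and arithmetic is exact. Unless another domain is specified, $f:\mathbb R^n_+\to\mathbb R^n$ is continuous, and continuously differentiable in the interior of the orthant.

The nonlinear complementarity problem NCP($f$) asks for $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0 .$$
For $0<\varepsilon\le1$, an *ε-solution* is a pair $(x,y)\ge0$ with $\|y-f(x)\|_\infty\le\varepsilon$ and $\|Xy\|_\infty\le\varepsilon$.

Given $(x^0,y^0)>0$ and $\mu\in(0,1)$, let $\mathcal T(\mu)$ be the set of $(x,y)>0$ satisfying
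$$y=\mu f(x)+(1-\mu)y^0,\qquad Xy=(1-\mu)X^0y^0. \tag{1}$$
This homotopy belongs to the framework of Kojima, Megiddo and Mizuno [10]. For quasi-monotone $f$, Zhao and Li [16] showed that strict feasibility and properness conditions make $\mathcal T(\mu)$ nonempty and keep it bounded as $\mu\to1$. Their purpose was to prepare a computational method for quasi-monotone problems. They left its construction open, and asked whether $\mathcal T$ is single-valued.

It need not be. Take $n=1$, $x^0=y^0=1$ and $f(x)=\exp(8x^2-16x)$, which satisfies all their hypotheses. Then (1) reads $\mu/(1-\mu)=(1-x)/(xf(x))$. On $(0,1)$ the right side goes from $\infty$ to $0$, but it is increasing at $x=1/2$. So the path turns back in μ, and a method that only increases μ cannot follow it.

For monotone mappings, Newton path following takes $O(\sqrt n\log(1/\varepsilon))$ iterations under self-concordance or scaled Lipschitz conditions with fixed constants [3, 13, 17]. Polynomial bounds are also known for certain nonmonotone mappings of $P_*$ type [6] and for fractional programs [4, 14]. Homotopy results for other nonmonotone classes [7, 10] give convergence from almost every starting point, without an iteration bound. By a different route, Anagnostides et al. [2] obtained a polynomial ellipsoid method for Lipschitz variational inequalities that have a Minty solution. It needs no scaled Lipschitz condition, but its iteration count grows with the dimension on every domain. To our knowledge, neither an upper nor a lower bound of the kind below was known for Newton path following with quasi-monotone mappings.

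Fix $R\ge1$, and put
$$x^0=Re,\quad y^0=e/R,\quad F=\max\Big\{1,\max_{x\in\Delta_{3R}}\|f(x)\|_\infty\Big\},\quad L=\log(8RF/\varepsilon).$$
We prove the following for mappings that are quasi-monotone on the orthant.

(R₁) A Newton method for (1) always terminates. Under strict feasibility alone, and for $R$ large enough, it returns an ε-solution.

(R₂) Under a relaxed scaled Lipschitz condition with constant Λ (Condition 3.1), it solves $O(\Lambda^2nL)$ linear systems. It does not need to know Λ.

(R₃) Already for $\Lambda=4$, following the path in any fixed neighborhood can require $\Omega(nL)$ line segments. Also, every algorithm needs $\Omega(n)$ evaluations on a family with $\Lambda=4$ and $L=O(\log n)$.

For variational inequalities on a compact convex set, (R₂) holds with the barrier parameter in place of $n$, when the method starts at the analytic center. This parameter can be much smaller than the dimension. On the orthant we claim no advantage in evaluation count over fast cutting-plane methods such as [15].

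The method adds a rank-one term to the Newton matrix and increases a combination of the homotopy parameter and a barrier function. It is related to Keller's pseudo-arclength continuation [9] and to the multiplicative barrier of Iri and Imai [5].

Section 2 describes the method and proves an alternative theorem for it. Section 3 contains the iteration bounds, and Section 4 the lower bounds. Section 5 concludes.

## 2. Alternative theorem for a Newton method

**Definition 2.1.** The mapping $f$ is *quasi-monotone* if $f(x)^T(z-x)>0$ implies $f(z)^T(z-x)\ge0$ for all $x,z$ in its domain. It is *pseudo-monotone* if the same conclusion follows from $f(x)^T(z-x)\ge0$.

The next notion is a finite counterpart of the exceptional families used in [16].

**Definition 2.2.** A point $x>0$ is *$R$-exceptional* if $f(x)^T(u-x)>0$ for every $u\in\Delta_R$.

Put $\theta=\mu/(1-\mu)$ and
$$D(x)=\sum_{i=1}^n\Big(\frac{x_i}R-1-\log\frac{x_i}R\Big),$$
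$$r(x,\theta)=X(\theta f(x)+\nabla D(x))=\theta Xf(x)+x/R-e .$$
The function $D$ is convex, and $D(x^0)=0$. After elimination of $y$, system (1) becomes $r(x,\theta)=0$.

**Lemma 2.1.** *Let $x>0$, $\theta>0$ and $\|r(x,\theta)\|\le1/2$.*

*(i) If $\theta\ge2/\varepsilon$, then $(x,\,f(x)+e/(R\theta))$ is an ε-solution.*

*(ii) If $x\notin\Delta_{3R}$, then $x$ is $R$-exceptional.*

*(iii) If $x\in\Delta_{3R}$ and $\theta\le2/\varepsilon$, then $x\ge\varepsilon e/(6F)$ and $D(x)\le2nL$.*

*Proof.* Write $r=r(x,\theta)$. The vector $y=f(x)+e/(R\theta)$ satisfies $Xy=(e+r)/\theta$, which gives (i).

In case (ii), for every $u\in\Delta_R$,
$$\theta f(x)^T(u-x)=\sum_i(1+r_i)\Big(\frac{u_i}{x_i}-1\Big)-\frac{e^Tu}R+\frac{e^Tx}R>-2n-n+3n=0 .$$

In case (iii), $R/x_i=(\theta Rf_i(x)+1)/(1+r_i)\le6RF/\varepsilon$. Hence $D(x)\le2n+nL\le2nL$, because $L>2$. □

**Algorithm 2.1.** Perform the following run for $\lambda=1,2,4,\dots$ until a run stops without failure. Its parameters are
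$$\beta=\frac1{600\lambda},\qquad\gamma=900\lambda^2,\qquad\sigma=\beta\sqrt\gamma=\frac1{20}.$$

*Step 0.* Set $x=Re$ and $\theta=\beta/(1+R\|f(x)\|)$.

*Step 1.* If $\theta\ge2/\varepsilon$, stop with the pair in Lemma 2.1(i). If $x\notin\Delta_{3R}$, stop with $x$.

*Step 2.* Put $g=\theta Xf(x)$, $M=\theta Xf'(x)X$ and $r=r(x,\theta)$. Solve
$$(I+M+\gamma gg^T)\,\xi=-r-\sigma g. \tag{2}$$
The run fails if the matrix is singular or if $\|\xi\|^2+\gamma(g^T\xi)^2>4\beta^2$.

*Step 3.* Put $\rho=\sigma+\gamma g^T\xi$, $x^+=x+X\xi$ and $\theta^+=\theta/(1-\rho)$. The run fails if $\|r(x^+,\theta^+)\|>\beta$. Otherwise replace $(x,\theta)$ by $(x^+,\theta^+)$ and return to Step 1.

When the test in Step 2 is passed, we have
$$(I+M)\xi+\rho g=-r,\qquad\|\xi\|\le2\beta,\qquad|\rho|\le3\sigma. \tag{3}$$
Thus all iterates satisfy $x>0$, $\theta>0$ and $\|r\|\le\beta$. The number ρ may be negative, so θ can decrease.

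**Lemma 2.2.** *A run with parameter λ stops or fails after $O(\lambda^2nL)$ linear systems.*

*Proof.* Let $P=\log\theta+\gamma D(x)$. We have $\log(\theta^+/\theta)\ge\rho$. By convexity,
$$D(x^+)-D(x)\ge\nabla D(x)^TX\xi=(r-g)^T\xi .$$
Hence each accepted step increases $P$ by at least
$$\rho-\gamma g^T\xi+\gamma r^T\xi\ \ge\ \sigma-2\gamma\beta^2=\sigma-2\sigma^2>1/25. \tag{4}$$
Initially $P\ge\log(\beta/(2\sqrt nRF))$. Whenever Step 2 is reached, Lemma 2.1(iii) gives $P\le\log(2/\varepsilon)+2\gamma nL$. The difference between these bounds is $O(\lambda^2nL)$. □

It remains to exclude failure. At an iterate $(x,\theta)$, define
$$E(\xi)=\theta X\big(f(x+X\xi)-f(x)\big)-M\xi,$$
and consider the inequality
$$\|E(\xi)\|\le\lambda\big(|\xi^TM\xi|+|g^T\xi|\big)+\frac{\|\xi\|}{100}\qquad\text{for all }\|\xi\|\le\frac1{2\lambda}. \tag{5}$$
The Jacobian of a quasi-monotone mapping is known to be positive semidefinite on $f(x)^\perp$ [8]. We need a quantitative version that holds in all directions.

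**Lemma 2.3.** *If $f$ is quasi-monotone and (5) holds, then for every $\xi\in\mathbb R^n$,*
$$\xi^TM\xi\ge-6\lambda\|\xi\|\,|g^T\xi|-\|\xi\|^2/50 .$$

*Proof.* Both sides are even and homogeneous of degree two. We may therefore assume that $\|\xi\|=1/(2\lambda)$, $a=g^T\xi\ge0$ and $q=\xi^TM\xi<0$.

Let $\phi(s)=\theta f(x+sX\xi)^TX\xi$ for $|s|\le1$. Since $\phi(0)=a\ge0$ and $\phi'(0)=q<0$, we have $\phi(s)>0$ for some $s<0$. Quasi-monotonicity then gives $\phi(1)\ge0$. By (5),
$$0\le\phi(1)=a+q+\xi^TE(\xi)\le a+q+\tfrac12(a-q)+\|\xi\|^2/100 .$$
Hence $q\ge-3a-\|\xi\|^2/50$, and $3a=6\lambda\|\xi\|a$. □

**Lemma 2.4.** *If $f$ is quasi-monotone and (5) holds at an iterate, then neither Step 2 nor Step 3 fails there. Moreover,*
$$\big\|r\big(x+sX\xi,\ \theta/(1-s\rho)\big)\big\|\le2\beta\qquad(0\le s\le1).$$

*Proof.* For any ξ, write $a=g^T\xi$, $q=\xi^TM\xi$ and $N=(\|\xi\|^2+\gamma a^2)^{1/2}$. Since $6\lambda=\sqrt\gamma/5$, Lemma 2.3 gives
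$$q\ge-N^2/10-N^2/50=-0.12N^2 .$$
The quadratic form of the matrix in (2) is $N^2+q\ge0.88N^2$, so the matrix is nonsingular.

Now let ξ solve (2). Then
$$N^2+q=-r^T\xi-\sigma a\le\beta\big(\|\xi\|+\sqrt\gamma|a|\big)\le\sqrt2\,\beta N .$$
It follows that $N<2\beta$, so Step 2 succeeds. It also follows that $-0.48\beta^2\le q\le\beta^2/2$. By (5), for $0\le s\le1$,
$$\|E(s\xi)\|\le\frac{\lambda\beta^2}2+\frac{2\lambda\beta}{\sqrt\gamma}+\frac\beta{50}\le\frac\beta{10}.$$

Put $x_s=x+sX\xi$ and $\theta_s=\theta/(1-s\rho)$. By (3),
$$\theta Xf(x_s)=(1-s\rho)g-s(\xi+r)+E(s\xi).$$
Dividing by $1-s\rho$ gives
$$\theta_sXf(x_s)=g-s(\xi+r)+v_s,\qquad v_s=\frac{E(s\xi)-s^2\rho(\xi+r)}{1-s\rho}. \tag{6}$$
Here $\|v_s\|\le(0.1+0.45)\beta/0.85\le0.65\beta$.

Add $x/R=e+r-g$ to (6), and multiply by $I+s\Xi$, where $\Xi=\mathrm{diag}(\xi)$. We obtain
$$r(x_s,\theta_s)=-s^2\Xi\xi+(I+s\Xi)\big((1-s)r+v_s\big).$$
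Its norm is at most $4\beta^2+(1+2\beta)(1.65-s)\beta$. This is less than $2\beta$ for all $s\in[0,1]$, and less than β for $s=1$. □

**Theorem 2.1.** *Let $f$ be quasi-monotone, $R\ge1$ and $0<\varepsilon\le1$. Then Algorithm 2.1 terminates with either an ε-solution or an $R$-exceptional point.*

*Proof.* In every run, an iterate that reaches Step 2 has $\theta<2/\varepsilon$. By Lemma 2.1(iii), it lies in the compact set $\{x\in\Delta_{3R}:x\ge\varepsilon e/(6F)\}$, which does not depend on λ. The corresponding points $x+X\xi$ with $\|\xi\|\le1/2$ lie in a compact subset of the open orthant, on which $f'$ is uniformly continuous.

Hence, for all large λ, every such iterate satisfies $\|E(\xi)\|\le\|\xi\|/100$ whenever $\|\xi\|\le1/(2\lambda)$. By Lemma 2.4, a run with such a λ cannot fail. Every run is finite by Lemma 2.2, and Lemma 2.1 describes the output. □

**Corollary 2.1.** *Let $f$ be quasi-monotone. In each of the following cases there is no $R$-exceptional point, so Algorithm 2.1 returns an ε-solution.*

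*(a) Some $u\ge0$ satisfies $f(u)>0$ and $f(u)^Tu\le nR\min_if_i(u)$.*

*(b) NCP($f$) has a solution $u\in\Delta_R$ with $f(u)\ne0$.*

*(c) The mapping $f$ is pseudo-monotone and NCP($f$) has a solution $u\in\Delta_R$.*

*Proof.* In each case $u\in\Delta_R$. Suppose that $x$ is $R$-exceptional. Quasi-monotonicity gives $f(u)^Tx\le f(u)^Tu$.

In case (a) this forces $x\in\Delta_R$, which Definition 2.2 excludes. In case (b) it contradicts $f(u)^Tx>0=f(u)^Tu$. In case (c), $f(u)^T(x-u)\ge0$ gives $f(x)^T(x-u)\ge0$, contrary to Definition 2.2. □

Every strictly feasible problem satisfies (a) for large $R$. The properness conditions of [16] are not needed.

## 3. Iteration bounds for quasi-monotone problems

**Condition 3.1.** There is $\Lambda\ge1$ such that
$$\big\|X\big(f(x+d)-f(x)-f'(x)d\big)\big\|\le\Lambda\big(|d^Tf'(x)d|+|f(x)^Td|\big) \tag{7}$$
for all positive $x\in\Delta_{3R}$ and all $d$ with $\|X^{-1}d\|\le1/(2\Lambda)$.

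The usual scaled Lipschitz condition [3, 17] has only a multiple of $d^Tf'(x)d$ on the right, and it implies Condition 3.1. The added term vanishes on $f(x)^\perp$, where quasi-monotonicity makes $f'(x)$ semidefinite. In other directions it allows an error of first order. Every affine mapping satisfies the condition with $\Lambda=1$.

The condition also holds, with some Λ independent of ε, if $f$ is $C^2$ near the orthant and $d^Tf'(x)d>0$ whenever $x\ge0$, $d\ne0$ and $f(x)^Td=0$. Indeed, by compactness, $|d^Tf'(x)d|+(f(x)^Td)^2$ is then at least a positive multiple of $\|d\|^2$ on $\Delta_{3R}$. The left side of (7) is at most a multiple of $\|d\|^2$, and $|f(x)^Td|$ is bounded.

The next lemma gives a nonlinear class with an absolute constant. It will supply both lower bounds.

**Lemma 3.1.** *Let $p$ be a convex polynomial of degree at most two, let $\delta>0$, and let $c:\mathbb R\to\mathbb R^n$ be $C^\infty$ with nondecreasing components. Put*
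$$\Phi(x,k)=p(x)+c(k)^Tx+\delta k .$$
*For $x\ge0$, let $k(x)$ be the unique root of $\Phi(x,\cdot)$, and define*
$$f(x)=\nabla p(x)+c(k(x)).$$
*Then $f$ is $C^\infty$ and pseudo-monotone on $\mathbb R^n_+$, and it satisfies Condition 3.1 with $\Lambda=4$ for every $R$.*

*Proof.* Since $\partial_k\Phi\ge\delta$, the root exists, is unique, and is smooth up to the boundary. Let $Q$ be the Hessian of $p$. For $x,z\ge0$ and $d=z-x$,
$$\Phi(z,k(x))=f(x)^Td+\tfrac12d^TQd\ \ge\ f(x)^Td. \tag{8}$$
If $f(x)^T(z-x)\ge0$, then (8) gives $k(z)\le k(x)$. Exchanging the two points in (8), we get $f(z)^T(x-z)\le\Phi(x,k(z))\le0$. Thus $f$ is pseudo-monotone.

Now let $x>0$ and $\|X^{-1}d\|\le1/2$. Write $k=k(x)$, $\bar k=k(z)$ and $a=f(x)^Td$. Implicit differentiation gives
$$f'(x)d=Qd+w,\qquad w=-\frac{a\,c'(k)}{c'(k)^Tx+\delta}.$$
Hence $\|Xw\|_1\le|a|$ and $d^TQd\le|d^Tf'(x)d|+|a|/2$. Next,
$$\Phi(z,k)=\Phi(z,k)-\Phi(z,\bar k)=\sum_iz_i\big(c_i(k)-c_i(\bar k)\big)+\delta(k-\bar k),$$
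and all terms on the right have the same sign. Since $x\le2z$, (8) yields
$$\|X(c(\bar k)-c(k))\|_1\le2|\Phi(z,k)|\le2|a|+d^TQd .$$
The remainder $f(z)-f(x)-f'(x)d$ equals $c(\bar k)-c(k)-w$. So the left side of (7) is at most $|d^Tf'(x)d|+\frac72|a|$. □

For example, if $c(k)=k\ell$ with $\ell\ge0$, then NCP($f$) is the optimality system for minimizing $p(x)/(\ell^Tx+\delta)$ over the orthant.

We can now prove the main upper bound.

**Theorem 3.1.** *Let $f$ be quasi-monotone and satisfy Condition 3.1. Then Algorithm 2.1 terminates after*
$$O\big(\Lambda^2\,n\log(8RF/\varepsilon)\big)$$
*linear systems and evaluations of $f$ and $f'$. It returns an ε-solution or an $R$-exceptional point. In the cases of Corollary 2.1, it returns an ε-solution.*

*Proof.* Multiply (7) by θ and put $d=X\xi$. This gives (5) at every iterate that reaches Step 2, provided $\lambda\ge\Lambda$. By Lemma 2.4, the last run therefore has $\lambda<2\Lambda$. The bounds of Lemma 2.2 for the successive runs form a geometric series with sum $O(\Lambda^2nL)$. □

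The argument extends to other domains. Let $C\subset\mathbb R^n$ be compact and convex with nonempty interior. Let φ be a ν-self-concordant barrier for $C$, where $\nu\ge1$, and put $\|h\|_x=(h^T\varphi''(x)h)^{1/2}$. We use three standard facts [12, Sections 4.1 and 4.2], valid for interior points $x$.

(B₁) If $t=\|h\|_x<1$, then $x+h$ is interior and $(1-t)^2\varphi''(x)\preceq\varphi''(x+h)\preceq(1-t)^{-2}\varphi''(x)$.

(B₂) If $x+h$ is interior, then $(\nabla\varphi(x+h)-\nabla\varphi(x))^Th\ge\|h\|_x^2/(1+\|h\|_x)$.

(B₃) For all $u\in C$, $\nabla\varphi(x)^T(u-x)\le\nu$.

Let $x^0$ be the analytic center, that is, the minimizer of φ. For the next theorem only, put
$$X=\varphi''(x)^{-1/2},\qquad D=\varphi-\varphi(x^0),\qquad r=X(\theta f+\nabla D).$$
Start each run at $x^0$ with $\theta=\beta/(\varepsilon+\|Xf(x^0)\|)$. Replace Step 1 by the single stopping test $\theta\ge2\nu/\varepsilon$.

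**Theorem 3.2.** *Let $f:C\to\mathbb R^n$ be continuous, quasi-monotone, and continuously differentiable in the interior. Let $V\ge\varepsilon$ bound $|f(x)^T(x-u)|$ for $x,u\in C$. Then the modified algorithm terminates at a point $x$ such that*
$$f(x)^T(x-u)\le\varepsilon\qquad\text{for all }u\in C .$$
*If (7) holds, with $\Lambda\ge1$, for all interior $x$ and all $\|d\|_x\le1/(2\Lambda)$, then it solves $O(\Lambda^2\nu\log(8\nu V/\varepsilon))$ linear systems.*

*Proof.* Inequality (4), Lemma 2.3, and the proof of Lemma 2.4 up to the bound on $v_s$ are unchanged. Integrating (B₁) gives
$$\|X(\nabla\varphi(x^+)-\nabla\varphi(x))-\xi\|\le\frac{\|\xi\|^2}{1-\|\xi\|}\le5\beta^2 .$$
By (6) and (B₁), $\|r(x^+,\theta^+)\|\le(0.65\beta+5\beta^2)/(1-2\beta)<\beta$. So (5) again excludes failure.

Next we check the output. Let $(x,\theta)$ be an iterate, and write $u\in C$ as $x+th$ with $t\ge0$ and $\|h\|_x=1$. Then
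$$\theta f(x)^T(x-u)\le t\big(\nabla\varphi(x)^Th+\beta\big)\le\nu+\beta t .$$
Suppose that the middle term is positive and $t>1$. Then (B₂) gives $\nabla\varphi(x+h)^Th\ge1/3$, and (B₃) at $x+h$ gives $t\le1+3\nu$. In all cases, therefore, $\theta f(x)^T(x-u)\le2\nu$. This justifies the stopping test.

Finally we bound $D$. Let $\theta\le2\nu/\varepsilon$ and $t=\|x-x^0\|_x>0$. By (B₂),
$$\frac{t^2}{1+t}\le\nabla\varphi(x)^T(x-x^0)\le\theta V+\beta t,$$
so $t\le1+3\theta V$. By (B₁), the point $z=x+(x-x^0)/t$ lies in $C$. Integrating (B₃) with $u=z$ along the segment from $x^0$ to $x$ gives
$$D(x)\le\nu\log(1+t)\le\nu\log(8\nu V/\varepsilon).$$
Thus the iterates that reach Step 2 lie in a fixed compact subset of the interior. The initial θ is at least $\beta/(2V)$, because $\|Xf(x^0)\|\le V$ by (B₁). By (4), each run solves $O(\lambda^2\nu\log(8\nu V/\varepsilon))$ systems. We conclude as in Theorems 2.1 and 3.1. □

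## 4. Lower bounds

Fix a nondecreasing $C^\infty$ function $b$ with $b=0$ on $(-\infty,0]$ and $b=1$ on $[1,\infty)$.

We first count line segments in a neighborhood of the path, as is done for linear programming in [1]. For $\omega\ge2$, let
$$W(\omega)=\{x>0:\ \text{for some }\theta>0,\quad 1/\omega\le x_i(\theta f_i(x)+1/R)\le\omega\ \text{ for all }i\}.$$
By Lemma 2.4, the polygonal line through the iterates of a run with $\lambda\ge\Lambda$ lies in $W(2)$.

**Theorem 4.1.** *Let $n\ge2$ and $\omega\ge2$, and let ε be so small that*
$$T=\left\lfloor\frac{\log(1/(4\varepsilon))}{\log(5\omega^4)}\right\rfloor\ge2 .$$
*There is a $C^\infty$ pseudo-monotone mapping $f$ on $\mathbb R^n_+$ with $0<f\le e$, satisfying Condition 3.1 with $\Lambda=4$, for which the following holds. For every $R\ge1$, each polygonal line in $W(\omega)$ from $Re$ to the $x$-part of an ε-solution has at least $n(T-1)/2$ segments.*

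*Proof.* Put $A=5\omega^4$. Apply Lemma 3.1 with $p=-n$, $\delta=1/(2T)$ and
$$c_i(k)=A^{m_i(k)},\qquad m_i(k)=\sum_{\substack{1\le l\le nT\\ l\equiv i\ (\mathrm{mod}\ n)}}b(k-l+1).$$
As $k$ goes from $0$ to $nT$, the components of $c$ are multiplied by $A$ one at a time, in cyclic order. Let $f(x)=4\varepsilon\,c(k(x))$. The constant factor does not affect the conclusions of Lemma 3.1, and $4\varepsilon\le f_i\le1$. The equation defining $k$ is
$$\sum_ix_ic_i(k(x))=n-\frac{k(x)}{2T}. \tag{9}$$

We have $k(Re)\le0$, because $\Phi(Re,0)\ge0$. If $(x,y)$ is an ε-solution, then $y_i\ge f_i(x)-\varepsilon\ge\frac34f_i(x)$. Hence $x_ic_i\le1/3$, and (9) gives $k(x)>nT$. So $k$ takes each of the values $n,n+1,\dots,nT$ on the polygonal line.

Let $x\in W(\omega)$ with $k(x)\ge n$, and let θ be as in the definition of $W(\omega)$. Put $z_i=x_ic_i(k(x))$ and $t=4\varepsilon\theta$. Then
$$\frac1\omega\le z_i\Big(t+\frac1{Rc_i}\Big)\le\omega,\qquad\frac1{Rc_i}\le\frac1A\le\frac1{2\omega}.$$
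By (9), some $z_i$ is at most $1$, so $t\ge1/(2\omega)$. Consequently $1/(2\omega)\le tz_j\le\omega$ for all $j$, and
$$\frac1{2\omega^2}\,\frac{c_j}{c_i}\le\frac{x_i}{x_j}\le2\omega^2\,\frac{c_j}{c_i}\qquad\text{for all }i,j. \tag{10}$$

Suppose that one segment contains points with $k=l$ and $k=l+2$, where $l$ is an integer and $n\le l\le nT-2$. Between them lies a point with $k=l+1$. Choose $i\equiv l+1$ and $j\equiv l+2$ modulo $n$. At the three points, $c_j/c_i$ takes the values $\alpha$, $\alpha/A$, $\alpha$ for some $\alpha>0$.

Since $A>4\omega^4$, (10) shows that $x_i/x_j$ is smaller at the middle point than at both outer points. This is impossible, because a ratio of positive affine functions is monotone on a segment. So each segment accounts for at most two of the integers $n,\dots,nT$, and the bound follows. □

For $R=1$, these instances have $F=1$ and satisfy Corollary 2.1(a) with $u=0$. The run with $\lambda=4$ solves them with $O(n\log(1/\varepsilon))$ segments. The upper and lower bounds therefore agree up to a factor depending only on ω.

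We next allow arbitrary algorithms. A *query* at $x\ge0$ returns the restriction of $f$ to the whole box
$$B(x)=\{z:\ x/2\le z\le2x+e/2\}.$$
In particular, it gives $f(x)$ and all derivatives at $x$. The idea of hiding a string that can only be uncovered in order goes back to Nemirovski and Yudin [11]. Lemma 3.1 lets us implement it with a bounded smoothness constant.

**Theorem 4.2.** *Let $n\ge2$ be even and $\varepsilon=1/(30n)$. There is a finite family of $C^\infty$ pseudo-monotone mappings on $\mathbb R^n_+$ with the following properties.*

*(i) Each member satisfies Condition 3.1 with $\Lambda=4$. With $R=8$, it satisfies Corollary 2.1(a) and has $F\le24n$. Hence Algorithm 2.1 finds an ε-solution with $O(n\log n)$ evaluations.*

*(ii) If a randomized algorithm makes at most $K$ queries and, for each member, returns an ε-solution with probability at least $1/2$, then $K\ge n/8-1$.*

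*Proof.* Let $n=2m$, and label the coordinates $x_{i,0},x_{i,1}$ for $1\le i\le m$. Denote the corresponding unit vectors by $e_{i,0},e_{i,1}$. For $s\in\{0,1\}^m$, apply Lemma 3.1 with
$$p(x)=\frac12\sum_{i=1}^m(x_{i,0}+x_{i,1}-7)^2-1,\qquad c(k)=\sum_{i=1}^mb(k-i+1)\,e_{i,s_i},\qquad\delta=\frac1{2m}.$$
The two components of $f$ in pair $i$ equal $x_{i,0}+x_{i,1}-7$ plus a number in $[0,1]$. Thus $e\le f(4e)\le2e$, and $\|f\|_\infty\le24n$ on $\Delta_{24}$. This proves (i).

For $x\ge0$, let $\hat s_i(x)=0$ if $x_{i,0}\le x_{i,1}$, and $\hat s_i(x)=1$ otherwise. We claim that, for $1\le i\le m$,
$$z\in B(x)\ \text{ and }\ k(z)\ge i\quad\Longrightarrow\quad\hat s_i(x)=s_i. \tag{11}$$
Indeed, all terms of $\Phi(z,k(z))=0$ other than $-1$ are then nonnegative. So $z_{i,s_i}\le1$ and $z_{i,0}+z_{i,1}\ge7-\sqrt2$. It follows that $z_{i,1-s_i}>9/2$, and therefore $x_{i,s_i}\le2<x_{i,1-s_i}$.

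Suppose that $j$ is the first index with $\hat s_j(x)\ne s_j$. By (11), $k(z)<j$ throughout $B(x)$. For $k\le j$, both $\Phi(z,k)$ and $c(k)$ depend only on $s_1,\dots,s_j$. These bits therefore determine the answer to the query. We may thus give the algorithm a stronger oracle, which reveals $s$ up to and including its first disagreement with $\hat s(x)$, and all of $s$ if there is none.

Next we show that an ε-solution $(x,y)$ determines $s$. We have $x\le9e$, since a larger coordinate would make the corresponding component of $y$ at least $1$. Hence
$$f(x)^Tx\le y^Tx+\varepsilon e^Tx\le10n\varepsilon .$$
Define $x^*$ by $x^*_{i,s_i}=0$ and $x^*_{i,1-s_i}=7$. Then $f(x)^Tx^*\ge-3.5n\varepsilon$, and (8) gives
$$\delta k(x)-1=\Phi(x^*,k(x))\ge f(x)^T(x^*-x)\ge-13.5n\varepsilon>-\tfrac12 .$$
So $k(x)>m$, and (11) gives $\hat s(x)=s$.

Choose $s$ uniformly at random, and count the output as one more query. At every stage, the algorithm knows a prefix of $s$, and the remaining bits are independent and uniform. A query extends this prefix by at most two bits in expectation. Success implies that all $m$ bits have been revealed. By Markov's inequality, its probability is at most $2(K+1)/m$, which proves (ii). □

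For comparison, the classical estimate of the length of a central path gives the following bound for the same oracle. It does not use Condition 3.1, so the gap comes from the loss of monotonicity.

**Proposition 4.1.** *If $f$ is monotone and NCP($f$) has a solution in $\Delta_R$, then $O(\sqrt n\,(L+\log n))$ queries suffice to find an ε-solution.*

*Proof.* For $0\le\theta\le2/\varepsilon$, the mapping $\theta f+\nabla D$ has a positive definite Jacobian, and hence at most one zero. By Lemma 2.1 and Corollary 2.1(c), these zeros lie in a compact subset of the open orthant. The implicit function theorem therefore gives a $C^1$ curve of zeros $x(\theta)$ on the whole interval, with $x(0)=Re$.

Let $\xi=d\log x/d\log\theta$, with componentwise logarithms. Then $(I+M)\xi=-g$, so
$$\|\xi\|^2\le-g^T\xi=\frac{dD(x(\theta))}{d\log\theta},\qquad\|\xi\|\le\|g\|\le3nRF\theta .$$
By the second inequality, the curve $\log x(\theta)$ has length at most $1$ for $\theta\le1/(3nRF)$. By the first and the Cauchy–Schwarz inequality, its remaining length is at most $(2nL\log(6nRF/\varepsilon))^{1/2}$.

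A query at $x(\theta)$ determines the curve until it ends or leaves $B(x(\theta))$. Leaving the box takes logarithmic length at least $\log2$. The endpoint gives an ε-solution by Lemma 2.1(i). □

## 5. Conclusions

The homotopy path studied by Zhao and Li, started at $(Re,e/R)$, can be traced by Newton steps for every continuously differentiable quasi-monotone mapping, although it may turn back in μ. Under Condition 3.1 with fixed $\Lambda\ge4$, the worst-case number of line segments needed in a fixed neighborhood $W(\omega)$ is of order $nL$. Leaving the path cannot reduce the exponent of $n$.

The lower bounds concern mappings that are quasi-monotone on the orthant and satisfy Condition 3.1. They do not rule out better bounds for subclasses such as affine mappings. We do not know whether the factor $\Lambda^2$ is necessary, and for arbitrary algorithms a factor $\log n$ separates the two bounds in Theorem 4.2.
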